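\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\Contexts}{\mathcal{C}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\half}{\tfrac12}
\newcommand{\done}{\hfill$\square$}

\title{The Price of Values: Simulating Context-Dependent Defeat\\ with Hidden Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A context-dependent argumentation framework (CDAF) lets each context decide which attacks succeed. Sadowski and Chudziak found that a value-based framework (VAF) on the same arguments can rarely reproduce these decisions. We ask how much must be added before it can. The VAF may contain hidden arguments and reroute attacks through them, but each context must be matched by an audience, and the match must survive every expansion of the visible debate. For $n$ arguments and $k \ge 2$ contexts, the worst-case number of hidden arguments is $\Theta(\min\{n\sqrt{k},\, n^2\})$ under grounded, complete, and preferred semantics, and $\Theta(\min\{n\sqrt{k},\, n^2/\log n\})$ under stable semantics. A uniformly random CDAF needs this many with probability tending to one as $n$ grows. We also determine the worst-case number of values exactly, when hidden arguments are unlimited: $v \ge 2$ values suffice for all CDAFs with $k$ contexts iff $k \le \lfloor \mathrm{e}\,(v-1)! \rfloor$ under the first three semantics, and iff $k \le v!$ under stable semantics.
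\end{abstract}

\noindent\textbf{Keywords:} abstract argumentation $\cdot$ value-based argumentation $\cdot$ strong equivalence $\cdot$ succinctness

\section{Introduction}\label{sec:intro}

A Dung framework describes one debate with one set of defeats \cite{dung}. There are two ways to let the defeats vary that concern us here. A value-based argumentation framework (VAF) derives them from an audience's ranking of values \cite{bc}. A context-dependent argumentation framework (CDAF) simply lists them for each context \cite{lens,source}. Sadowski and Chudziak \cite{source} give a polynomial-time test for whether such a list can be derived from values, and observe that for random instances it almost never can.

That test takes the recorded arguments to be the whole debate. Someone who believes in values can answer a failed test by saying that the record is incomplete. An objection may fail during an emergency because an unstated argument undercuts it, and that argument may promote a value which ranks high only in emergencies. If this answer is always available, its merit depends on how many unstated arguments and values it has to posit.

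This leads to three questions. First, how many hidden arguments does it take to turn a CDAF into a VAF? Second, how many values? Third, do the answers depend on the semantics? We settle the worst case of the first question up to constant factors, in terms of the numbers $n$ of arguments and $k$ of contexts, and that of the second exactly. The number of hidden arguments grows as $n\sqrt{k}$ until it reaches a ceiling. The ceiling is of order $n^2$ for grounded, complete, and preferred semantics, and of order $n^2/\log n$ for stable semantics. An ordering of $N$ values carries about $N \log N$ bits. Under the first three semantics only $O(N)$ of them can reach a strongly connected debate, whereas stable semantics can use a constant fraction of them all.

The closest earlier work is \cite{source} and the study by Airiau et al.\ \cite{airiau} of when a profile of frameworks can be rationalised by values, also with a bound on their number. Zaninotto et al.\ \cite{zaninotto} seek preferences that yield a given labelling. These problems have no hidden arguments. Auxiliary arguments are known to enlarge what a single Dung framework can express \cite{dyrkolbotn,baumann,giacomin}, and replacing an attack by a path of auxiliary arguments is standard in meta-argumentation \cite{boella,modgil}. Given that device, the mere existence of a simulation is easy; our contribution is the tight bounds. Our notion of simulation follows strong equivalence \cite{oikarinen} and the replacement of subframeworks by input/output equivalents \cite{io}. From circuit complexity we borrow Shannon's counting method \cite{shannon} and the square-root saving that unbounded fan-in allows \cite{dancik}. The stable construction builds on the Boolean matrix--vector data structures of Larsen and Williams \cite{lw}.

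Section \ref{sec:simulation} defines simulation, states the two main theorems, and gives the constructions common to all four semantics. Section \ref{sec:lower} proves the lower bounds on hidden arguments. Section \ref{sec:stable} builds one VAF with $O(n^2/\log n)$ arguments that simulates every framework on $n$ arguments under stable semantics. Section \ref{sec:values} treats the number of values, and Section \ref{sec:open} collects what remains open.

\section{Preliminaries}\label{sec:prelim}

An \emph{argumentation framework} (AF) is a finite directed graph, with arguments as vertices and attacks as edges \cite{dung}. Unions of AFs are taken componentwise. For $\sigma \in \{\gr,\co,\pr,\st\}$, the set $\sigma(F)$ consists of the grounded, complete, preferred, or stable extensions of $F$. Logarithms are binary, and $\tilde O$ hides powers of $\log n$.

We work with labels $1$ (accepted), $0$ (rejected), and $\half$ (undecided). A labelling $\lambda$ is \emph{complete} if every argument $x$ satisfies
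\begin{equation}\label{eq:label}
\lambda(x) = 1 - \max\{\lambda(y) : y \text{ attacks } x\}, \qquad \max\emptyset = 0 .
\end{equation}
Write $\lambda \sqsubseteq \lambda'$ if $\lambda'$ agrees with $\lambda$ wherever $\lambda \ne \half$. The map $\lambda \mapsto \lambda^{-1}(1)$ is an order isomorphism from complete labellings to complete extensions. The grounded labelling is the least complete one, the preferred labellings are the maximal ones, and the stable labellings are those that avoid $\half$ \cite{caminada}. On the labels $0$ and $1$, equation \eqref{eq:label} is a NOR gate. A Boolean circuit with $g$ gates can therefore be built as an acyclic AF with $O(g)$ arguments.

A set $U$ is \emph{unattacked} in $F$ if no attack enters it from outside. We use \emph{directionality} \cite{principles}: for $\sigma \in \{\gr,\pr\}$ and $U$ unattacked, the $\sigma$-labellings of the subframework on $U$ are exactly the restrictions to $U$ of the $\sigma$-labellings of $F$. Stable semantics lacks this property.

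A VAF $W$ is an AF in which each argument carries a value \cite{bc}. An \emph{audience} $p$ is any strict total order $\succ$ on the values. The AF $W_p$ of \emph{defeats} keeps an attack unless its target's value is strictly above its source's. In particular, attacks within one value always succeed, and values never rise along a path in $W_p$. The \emph{view} of $p$ from a value $\ell$ is the ordered list of the values above $\ell$.

\begin{definition}[\cite{lens,source}]
A CDAF $D = \langle \Args, R, \Contexts, \delta\rangle$ consists of an AF $\langle \Args,R\rangle$, a finite non-empty set $\Contexts$ of contexts, and a function $\delta\colon \Contexts\times R \to \{0,1\}$. Context $c$ induces $AF_c = \langle \Args, R_c\rangle$, where $R_c$ holds the attacks on which $\delta(c,\cdot)$ is $1$.
\end{definition}

Put $n = |\Args|$, $m = |R|$, and $k = |\Contexts|$. The CDAF is \emph{VAF-representable} if some VAF $W$ on $\langle \Args,R\rangle$ has, for each $c$, an audience $p$ with $W_p = AF_c$. A \emph{uniformly random} CDAF is drawn as in \cite{source}. It has no self-attacks, and the ordered pairs of distinct arguments choose independently and uniformly among $1+2^k$ options: to stay out of $R$, or to enter $R$ with a given pattern in $\{0,1\}^{\Contexts}$.

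\section{Simulation and Its Cost}\label{sec:simulation}

\subsection{The definition and the bounds}

\begin{definition}[simulation]\label{def:sim}
A \emph{host} for $\Args$ is a VAF $W$, with any attack relation, on $\Args \cup H$ for a set $H$ of \emph{hidden} arguments disjoint from $\Args$. An audience $p$ \emph{$\sigma$-simulates} an AF $F$ on $\Args$ if
\[
\{E \setminus H : E \in \sigma(W_p \cup G)\} = \sigma(F \cup G)
\]
for every AF $G$ with no argument in $H$. The host $\sigma$-simulates a CDAF $D$ if each $AF_c$ is $\sigma$-simulated by some audience. We write $h_\sigma(D)$ for the least $|H|$ among such hosts.
\end{definition}

The AF $G$ stands for a continuation of the debate. Quantifying over it makes simulation a direct generalisation of representability.

\begin{proposition}\label{prop:unique}
Fix $\sigma \in \{\gr,\co,\pr,\st\}$. An audience $\sigma$-simulates at most one AF without self-attacks. Hence a CDAF without self-attacks is VAF-representable iff it is $\sigma$-simulated by a host with $H=\emptyset$ and attack relation $R$.
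\end{proposition}

For $S \subseteq \Args$, let $G_S$ consist of a fresh argument $\iota$ that attacks all of $\Args\setminus S$. For $a \ne b$, write $G_{ab}$ for $G_{\{a,b\}}$, and obtain $G_{ab}^a$ from it by adding a fresh argument that attacks itself and $a$. We call these AFs \emph{probes}. Table \ref{tab:probes} follows from \eqref{eq:label}. Its two columns for $G_{ab}$ each distinguish all four cases, which proves the first claim for $\gr$, $\pr$, and $\st$. The grounded extension is the intersection of the complete ones, so \emph{every $\co$-simulation is a $\gr$-simulation}. This gives the first claim for $\co$, and lets us omit $\co$ from all later lower bounds. Finally, if $H=\emptyset$ and the attack relation is $R$, then $p$ simulates $W_p$, which has no self-attacks. So $p$ simulates $AF_c$ iff $W_p = AF_c$. \done

\begin{table}[t]
\caption{Extensions of $F \cup G$, intersected with $\Args$, for a probe $G$ and an AF $F$ without self-attacks.}
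\label{tab:probes}
\centering
\begin{tabular}{lccc}
\toprule
Attacks between $a$ and $b$ & $G_{ab}$, $\gr$ & $G_{ab}$, $\pr$ or $\st$ & $G_{ab}^a$, $\pr$ \\
\midrule
none & $\{a,b\}$ & $\{a,b\}$ & $\{b\}$ \\
only $(a,b)$ & $\{a\}$ & $\{a\}$ & $\emptyset$ \\
only $(b,a)$ & $\{b\}$ & $\{b\}$ & $\{b\}$ \\
both & $\emptyset$ & $\{a\}$, $\{b\}$ & $\{b\}$ \\
\bottomrule
\end{tabular}
\end{table}

\medskip
The two main results follow. Their upper bounds hold for all $G$, while their lower bounds use only probes.

\begin{theorem}[hidden arguments]\label{thm:hidden}
Let $\Lambda_\sigma(n) = n^2$ for $\sigma\in\{\gr,\co,\pr\}$, and $\Lambda_\st(n) = n^2/\log n$.
\begin{itemize}
\item[(a)] Every CDAF with $n \ge 2$ satisfies $h_\sigma(D) = O(\min\{n\sqrt{k},\, \Lambda_\sigma(n)\})$, with an absolute constant.
\item[(b)] For $k \ge 2$, a uniformly random CDAF satisfies $h_\sigma(D) > \frac{1}{100}\min\{n\sqrt{k},\, \Lambda_\sigma(n)\}$ with probability tending to $1$ as $n \to \infty$, uniformly in $k$.
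\end{itemize}
\end{theorem}

\begin{theorem}[values]\label{thm:values}
For $v \ge 1$, let $\nu_\sigma(v) = \sum_{j=0}^{v-1} (v-1)!/j!$ for $\sigma\in\{\gr,\co,\pr\}$, and $\nu_\st(v) = v!$. Every CDAF with $k$ contexts is $\sigma$-simulated by a host with at most $v$ values iff $k \le \nu_\sigma(v)$.
\end{theorem}

For $v \ge 2$ the sum equals $\lfloor \mathrm{e}\,(v-1)!\rfloor$. Thus three, four, and five values cover $5$, $16$, and $65$ contexts under the first three semantics, against $6$, $24$, and $120$ under stable semantics.

\subsection{Two constructions}\label{sec:constructions}

Suppose the defeats of $W_p$ inside $H$ are acyclic. Then any labelling $\lambda$ of the non-hidden arguments has a unique extension $\hat\lambda$ that satisfies \eqref{eq:label} on $H$, computed in topological order.

\begin{lemma}\label{lem:relay}
Suppose the defeats of $W_p$ inside $H$ are acyclic, and for every $\lambda\colon \Args \to \{0,\half,1\}$ and $b \in \Args$,
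\begin{equation}\label{eq:relay}
\max\{\hat\lambda(x) : x \text{ defeats } b \text{ in } W_p\} = \max\{\lambda(a) : a \text{ attacks } b \text{ in } F\}.
\end{equation}
Then $p$ simulates $F$ under all four semantics.
\end{lemma}

An AF $G$ as in Definition \ref{def:sim} does not change the equations on $H$. By \eqref{eq:relay}, the remaining equations of $W_p \cup G$ are those of $F \cup G$. So $\lambda \mapsto \hat\lambda$ is a bijection from the complete labellings of $F \cup G$ to those of $W_p\cup G$. The operations $\max$ and $1-x$ are monotone for $\sqsubseteq$ and preserve $\{0,1\}$. Hence the bijection and its inverse preserve $\sqsubseteq$ and the absence of $\half$. \done

\begin{proposition}\label{prop:upper}
Every CDAF is simulated, under all four semantics at once, by a host with at most $\min\{n+2m,\ n+(3n+2)\lceil\sqrt{k}\,\rceil\}$ hidden arguments.
\end{proposition}

A \emph{switch} is an unattacked hidden argument with a value of its own. In both constructions all other arguments share one main value. A switch ranked above the main value is \emph{on} and forces the label $0$ on its targets. A switch ranked below it is \emph{off} and has no effect. Each $a \in \Args$ attacks a hidden argument $\bar a$, and there are no attacks inside $\Args$.

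\paragraph{The relay host.} For each $(a,b) \in R$, add an argument $r_{ab}$ that attacks $b$ and is attacked by $\bar a$ and by a switch $s_{ab}$. Its label is $\lambda(a)$ if the switch is off, and $0$ otherwise. For context $c$, turn off exactly the switches of $R_c$. Then \eqref{eq:relay} holds, with $n+2m$ hidden arguments.

\paragraph{The grid host.} Let $q = \lceil\sqrt k\,\rceil$ and name the contexts by distinct pairs $(i,j) \in \{1,\dots,q\}^2$, with $R_{(i,j)} = \emptyset$ for unused pairs. Add switches $s_i$ and $s'_j$, and the following arguments for all $a,b \in \Args$ and all $i,j$:
\begin{itemize}
\item $x_{a,i}$, attacked by $\bar a$ and $s_i$;
\item $y_{b,j}$, attacked by every $x_{a,i}$ with $(a,b) \in R_{(i,j)}$;
\item $z_{b,j}$, attacked by $y_{b,j}$ and $s'_j$, and attacking $b$.
\end{itemize}
For context $(i,j)$, turn off only $s_i$ and $s'_j$. Then $x_{a,i}$ has label $\lambda(a)$, and $x_{a,i'}$ has label $0$ for $i' \ne i$. So $z_{b,j}$ has label $\max\{\lambda(a) : (a,b) \in R_{(i,j)}\}$, while $z_{b,j'}$ has label $0$ for $j' \ne j$. This is \eqref{eq:relay}, with $n + 3nq + 2q$ hidden arguments. \done

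\medskip
Since $m \le n^2$, this proves Theorem \ref{thm:hidden}(a) apart from the bound $O(n^2/\log n)$ for stable semantics.

\subsection{A worked instance}

The non-representable example of \cite{source} has a mutual attack between $w$ and $x$ and a cycle $x \to y \to z \to x$. All attacks succeed in $c_1$, and all but $(x,y)$ succeed in $c_2$. Keep the four constant attacks, replace $(x,y)$ by the path $x \to \bar x \to r \to y$, and let a switch $s$ attack $r$. By Lemma \ref{lem:relay}, this host with three hidden arguments and two values simulates the example. With $s$ off, the only preferred extension is $\{w,y,\bar x,s\}$, whose visible part $\{w,y\}$ is the preferred extension of $AF_{c_1}$. With $s$ on, the visible parts are $\{w,y\}$ and $\{x,y\}$, as in $AF_{c_2}$.

All visible arguments of this host carry the same value. The next section shows that, for the directional semantics, this is typically unavoidable.

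\section{The Lower Bounds}\label{sec:lower}

Call an AF \emph{tied} if it has no self-attacks and its one-way attacks, those $(a,b)$ for which $(b,a)$ is absent, form a strongly connected graph on all its arguments.

\begin{lemma}\label{lem:onevalue}
Let $\sigma \in \{\gr,\pr\}$. If some audience $p$ of a host $\sigma$-simulates a tied AF $F$, then all arguments of $\Args$ have the same value.
\end{lemma}

Let $(a,b)$ be a one-way attack of $F$, and suppose $W_p$ has no path from $a$ to $b$. Let $U$ consist of $\iota$, $b$, and all arguments with a path to $b$ in $W_p$. The AFs $W_p \cup G_{ab}$ and $W_p \cup G_{\{b\}}$ differ only in the attack $(\iota,a)$. The set $U$ is unattacked in both and omits $a$. By directionality, $b$ lies in some $\sigma$-extension of the first iff it does so in the second. But $b$ lies in no extension of $F \cup G_{ab}$ and in the unique extension of $F \cup G_{\{b\}}$, a contradiction. So any two arguments of $\Args$ reach each other in $W_p$. Since values never rise along a path, their values are equal. \done

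\begin{lemma}[bottleneck]\label{lem:bottleneck}
Let $\sigma \in \{\gr,\pr\}$, and let $W$ be a host with $N$ arguments in total in which all of $\Args$ has the value $\ell$. Then the audiences of $W$ together $\sigma$-simulate at most $3^N$ AFs without self-attacks. The audiences with a given view from $\ell$ together $\sigma$-simulate at most one.
\end{lemma}

Let $B \supseteq \Args$ be the set of arguments with value $\ell$. Suppose $p$ simulates an AF $F$ without self-attacks, and let $U$ be the set of arguments whose value $p$ ranks above $\ell$. The subframework of $W_p$ on $U$ depends only on the view from $\ell$. Fix a $\sigma$-labelling $\mu$ of it, one for each view, and put
\[
f(x) = \max\{\mu(y) : y \in U \text{ attacks } x\} \qquad (x \in B).
\]
There are at most $3^N$ such functions, so both claims follow once we show that $f$ determines $F$.

Let $G$ be a probe, with set $\Phi$ of fresh arguments, and extend $f$ by $0$ on $\Phi$. Both $U$ and $U \cup B \cup \Phi$ are unattacked in $W_p \cup G$. Call a labelling $\lambda$ of $B \cup \Phi$ \emph{local} if
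\[
\lambda(x) = 1 - \max\bigl(\{f(x)\} \cup \{\lambda(y) : y \in B \cup \Phi \text{ attacks } x\}\bigr) \qquad (x \in B \cup \Phi).
\]
The set of local labellings depends on $p$ only through $f$. All attacks inside $B$ and from $U$ to $B$ succeed. So $\lambda$ is local iff $\mu \cup \lambda$ is a complete labelling of the subframework of $W_p \cup G$ on $U \cup B \cup \Phi$.

For $\sigma = \gr$, directionality shows that the grounded labelling of this subframework restricts to $\mu$ on $U$. It therefore restricts to the least local labelling on $B \cup \Phi$. By directionality again, it gives the grounded labels of $\Args$ in $W_p \cup G$. So $f$ determines the grounded column of Table \ref{tab:probes} for every pair $a,b$, and with it $F$.

For $\sigma = \pr$, directionality extends $\mu$ to a preferred labelling of $W_p \cup G$, whose restriction to $B \cup \Phi$ is local. Conversely, if $\lambda$ is local, the arguments accepted by $\mu \cup \lambda$ form an admissible set of $W_p \cup G$ and so lie in a preferred extension. For $Z \subseteq \Args$ we obtain two implications:
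\begin{itemize}
\item if every preferred extension of $F \cup G$ contains $Z$, some local labelling accepts all of $Z$;
\item if no preferred extension of $F \cup G$ contains $Z$, no local labelling accepts all of $Z$.
\end{itemize}
By Table \ref{tab:probes}, one of the two premises always holds for $(G,Z) = (G_{ab},\{a,b\})$ and for $(G,Z) = (G_{ab}^a,\{b\})$, so $f$ determines which. The first test tells whether $a$ and $b$ are non-adjacent. The second tells whether $(a,b)$ is a one-way attack. Taken over all ordered pairs, they determine $F$. \done

\paragraph{Proof of Theorem \ref{thm:hidden}(b).} Let $n$ be large. In the first context, each ordered pair is independently a defeat with probability $\theta = 2^{k-1}/(1+2^k) \in [\frac25,\frac12]$. It is a one-way defeat with probability $\theta(1-\theta) \ge \frac{6}{25}$. The probability that some ordered pair is not joined by a one-way path of length two is at most $n^2(1-(\frac6{25})^2)^{n-2}$. So the first context is tied with probability $1-o(1)$, uniformly in $k$.

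Let $h = \lfloor \frac1{100}\min\{n\sqrt k, \Lambda_\sigma(n)\}\rfloor$ and $N = n+h$. We count the tuples $(R_c)_{c\in\Contexts}$ without self-attacks that have a tied first context and a host with at most $h$ hidden arguments. After adding isolated hidden arguments, renaming, and dropping unused values, there are at most $2^{N^2}N^N$ hosts. Each relevant host simulates at most $t$ AFs without self-attacks. Here $t = N!$ for stable semantics, by Proposition \ref{prop:unique}, and $t = 3^N$ otherwise, by Lemmas \ref{lem:onevalue} and \ref{lem:bottleneck}. So there are at most $2^{N^2}N^N t^k$ tuples.

As $k \ge 2$, we have $N \le (2^{-1/2} + 0.01)\,n\sqrt k$. Hence $N^2 \le 0.52\,kn^2$ and, for large $n$, $N \log N \le 0.01\,kn^2$. From $N \le n + \Lambda_\sigma(n)/100$ we get $\log t \le 0.03\,n^2$ in both cases. The count is therefore at most $2^{0.56kn^2}$.

An ordered pair shows any given pattern across the $R_c$ with probability at most $2/(1+2^k)$, which is at most $2^{-0.66k}$ for $k \ge 2$. Each tuple thus has probability at most $2^{-0.66kn(n-1)} \le 2^{-0.65kn^2}$. The counted tuples have total probability at most $2^{-0.09kn^2}$. \done

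\section{A Universal Host for Stable Semantics}\label{sec:stable}

Under stable semantics a low-ranked argument can veto a labelling of higher-ranked ones, and Lemma \ref{lem:bottleneck} no longer applies. The next theorem shows that the weaker count $N!$ then gives the right order of magnitude. It completes the proof of Theorem \ref{thm:hidden}.

\begin{theorem}\label{thm:universal}
For every set $\Args$ of $n \ge 2$ arguments there is one host with $O(n^2/\log n)$ hidden arguments such that each of the $2^{n^2}$ AFs on $\Args$ is $\st$-simulated by one of its audiences.
\end{theorem}

By Proposition \ref{prop:upper} we may take $n$ large. Identify an AF on $\Args$ with its adjacency matrix $M$, and write $X^+$ for the set of arguments attacked by members of $X$. The host will guess the set $Y$ of arguments that no accepted argument attacks, and verify that $Y = \Args \setminus X^+$ for the accepted set $X$. The audience will store $M$, with $\Theta(\log n)$ bits in the rank of each of $O(n^2/\log n)$ values. The difficulty is that a stable labelling holds only one bit per argument, so most of $M$ must stay unread. We first design a verifier that reads little, and then embed it.

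\subsection{Empty rectangles}

A rectangle $X \times Y \subseteq \Args \times \Args$ is \emph{empty} if $M$ vanishes on it. The first lemma is the preprocessing step of Larsen and Williams \cite[Section 2.2]{lw}.

\begin{lemma}[\cite{lw}]\label{lem:cover}
For every $M$ and integer $T \ge 1$ there are $T$ empty rectangles whose union contains all but at most $n^2/T$ positions of each empty rectangle.
\end{lemma}

As long as some empty rectangle has more than $n^2/T$ uncovered positions, add it to the collection. This happens fewer than $T$ times. Pad the collection with $\emptyset\times\emptyset$. \done

\medskip
The second lemma approximates the uncovered positions by a non-negative matrix of low rank. It uses the probabilistic polynomial for OR of \cite{brs,tarui}, in the manner of the orthogonal-vectors method \cite{awy,lw}.

\begin{lemma}\label{lem:filter}
For every integer $T \ge 2$ there is $r = 2^{O(\log^3 T)}$ with the following property. For every $M$ there are an $n\times r$ matrix $P$ and an $r \times n$ matrix $Q$, with entries in $\{0,\pm1\}$, such that $K = PQ$ is non-negative, equals $1$ wherever $M$ does, and has at most $2n^2/T$ non-zero entries in each empty rectangle.
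\end{lemma}

Take rectangles $X_t \times Y_t$, $1 \le t \le T$, from Lemma \ref{lem:cover}, and let $I(a,b)$ be the set of indices of those containing $(a,b)$. Put $L = \lceil \log T\rceil + 1$. Draw $J \subseteq \{1,\dots,T\}$ by choosing $j \in \{1,\dots,L\}$ uniformly and then including each index independently with probability $2^{-j}$. Let $I$ be a set of $i \ge 1$ indices. For $j = \lceil\log i\rceil+1$ we have $\frac14 < i2^{-j} \le \frac12$, and given this $j$ the event $|I \cap J| = 1$ has probability
\[
i2^{-j}(1-2^{-j})^{i-1} \ge i2^{-j}(1-i2^{-j}) \ge \tfrac18 .
\]
Unconditionally, it has probability at least $1/(8L)$. Draw $d = \lceil 8L\ln T\rceil$ independent sets $J_1,\dots,J_d$, and put
\[
K(a,b) = \prod_{u=1}^{d} \bigl(1 - |I(a,b) \cap J_u|\bigr)^2 .
\]
Then $K \ge 0$, and $K = 1$ on the uncovered positions, which include all ones of $M$. A covered position has $K \ne 0$ with probability at most $(1-1/(8L))^d \le 1/T$. Fix sets for which at most $n^2/T$ covered positions have $K \ne 0$. With Lemma \ref{lem:cover}, this gives the bound $2n^2/T$.

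Each of the $2d$ factors equals $1 - \sum_{t \in J_u} \mathbf{1}_{X_t}(a)\mathbf{1}_{Y_t}(b)$. Expanding the product writes $K$ as a sum of at most $r = (T+1)^{2d}$ signed indicators of rectangles, which supplies $P$ and $Q$. \done

\subsection{The verifier}

Cut the $n^2$ positions into $\lceil n^2/\omega\rceil$ consecutive \emph{words} of $\omega = \lfloor \frac18\log n\rfloor$ positions, padding the last. Given $M$, the \emph{content} of a word is an integer in $\{0,\dots,2^\omega-1\}$. A \emph{bank} is a set of words, from which the host will be able to read one. To avoid collisions we replicate the words at random, an idea from shared-memory simulation \cite{uw}.

\begin{lemma}\label{lem:banks}
For large $n$ there are $\beta = \lceil n^{7/4}\rceil$ banks such that each word lies in at most $20$ of them, and any set of at most $2n^{3/2}$ words can be assigned to distinct banks containing them.
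\end{lemma}

Let each word choose a uniformly random bank $20$ times, independently. If an assignment fails to exist, Hall's theorem gives $j \le 2n^{3/2}$ words whose choices all fall in some set of $j$ banks. This has probability at most
\[
\sum_{1 \le j \le 2n^{3/2}} n^{2j}\beta^j (j/\beta)^{20j} \le \sum_{j \ge 1}\bigl(n^4 (2n^{-1/4})^{20}\bigr)^j = \sum_{j\ge1} (2^{20}/n)^j,
\]
which is below $1$ for large $n$. \done

\medskip
Fix such banks; they do not depend on $M$. A \emph{verifier} is a Boolean circuit whose inputs are two sets $X,Y \subseteq \Args$, an \emph{advice} string, a \emph{witness} string, and one \emph{answer} per bank. The witness includes a binary address for each bank. The answers are determined by $M$ and these addresses: a bank returns the content of the addressed word if it contains that word, and a failure flag otherwise.

\begin{lemma}\label{lem:verifier}
There is a verifier with $o(n^2/\log n)$ gates and input bits such that every $M$ has an advice string with the following property: for all $X$ and $Y$, some witness is accepted iff $Y = \Args\setminus X^+$.
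\end{lemma}

We use two tools. The first is Coppersmith's rectangular matrix multiplication \cite{coppersmith}; see the appendix of \cite{williams} for an exposition that counts all operations. For $r \le t^{0.1}$, it multiplies a $t\times r$ matrix by an $r \times t$ matrix with $t^2(\log t)^{O(1)}$ arithmetic operations. We apply it over a prime field of size between $n$ and $2n$, where an operation costs $\tilde O(1)$ gates.

The second is batched lookup. For $t \le n^2$, a circuit with $\tilde O(t)$ gates answers $t$ requests to a table with $t$ entries of $O(\log n)$ bits. It sorts entries and requests together by index with a sorting network \cite{batcher}, placing each entry before the requests for it. It then copies contents forward along the sorted list, rejects any request that has no entry, and sorts the requests back.

\paragraph{Advice and checks.} Put $\gamma = \lceil 2^{(\log n)^{1/4}}\rceil$ and $T = \gamma^4$. The advice has two parts. One is the pair $P,Q$ of Lemma \ref{lem:filter} for this $T$, with $r = 2^{O((\log n)^{3/4})} = n^{o(1)}$. The other is a \emph{fine cover}: $\lceil\sqrt n\,\rceil$ rectangles given by Lemma \ref{lem:cover}.

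Split $\Args$ into $\lceil n/\gamma\rceil$ consecutive groups of size at most $\gamma$. A \emph{block} is a product $S \times S'$ of two groups, and its \emph{weight} is the sum of $K$ over $(X \cap S)\times(Y\cap S')$. The witness contains the bank addresses, a list of $\lceil 2n^2/T\rceil$ blocks, and the pointers used below. The verifier computes all weights and accepts iff three checks succeed.
\begin{enumerate}
\item For each $b \notin Y$, the witness points to some $a \in X$ and to a bank whose address and answer show that $M(a,b) = 1$.
\item For each block of non-zero weight, the witness points to an occurrence of it in the list.
\item For each position $(a,b) \in X \times Y$ of each listed block, the witness points either to a rectangle of the fine cover that contains $(a,b)$, or to a bank whose address and answer show that $M(a,b) = 0$.
\end{enumerate}

\paragraph{Correctness.} Suppose a witness is accepted. Check 1 gives $\Args\setminus Y \subseteq X^+$. If $M(a,b) = 1$ for some $(a,b) \in X \times Y$, then $K(a,b) = 1$, and the block of $(a,b)$ has positive weight because $K \ge 0$. By check 2 it is listed. But $(a,b)$ lies in no empty rectangle and no bank shows a zero there, so check 3 fails. Hence $Y = \Args\setminus X^+$.

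Conversely, let $Y = \Args\setminus X^+$, so that $X \times Y$ is empty. By Lemma \ref{lem:filter}, at most $2n^2/T$ blocks have non-zero weight. List them, and pad the list arbitrarily. At most $n^{3/2}$ positions of $X \times Y$ lie outside the fine cover, and check 1 needs at most $n$ further positions. By Lemma \ref{lem:banks}, the addresses can be chosen so that all words holding these positions are read. Pointers passing all three checks then exist.

\paragraph{Size.} Let $P_X$ have one row per group, the sum of the rows of $P$ indexed by that group's members in $X$. Define $Q_Y$ likewise from the columns of $Q$. Forming these matrices takes $\tilde O(nr)$ gates, and the weights are the entries of $P_XQ_Y$. The weights lie between $0$ and $\gamma^2 r < n$, so they can be computed in the prime field, with $\tilde O(n^2/\gamma^2)$ gates.

The checks consist of $O(n + n^2/\gamma^2 + \gamma^2n^2/T) = O(n^2/\gamma^2)$ individual tests. Each takes $\tilde O(1)$ gates and witness bits, and $O(1)$ lookups. The tables are $X$, $Y$, the list, the $O(n^{3/2})$ bits of the fine cover, and the $\beta$ address--answer pairs, so each has $O(n^2/\gamma^2)$ entries. The total is $\tilde O(n^2/\gamma^2)$. This is $o(n^2/\log n)$, since $\gamma$ outgrows every power of $\log n$. \done

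\subsection{The host}

We now prove Theorem \ref{thm:universal}. A \emph{guess} is a pair of mutually attacking arguments with one value and no other attackers. In a stable labelling it carries one free bit. The host consists of the following parts, none of which depends on $M$.
\begin{itemize}
\item \emph{Guesses.} The arguments of $\Args$ have the value $\mathit{top}$. So does a guess for each witness bit, and a guess $\{g_b,\bar g_b\}$ for each $b \in \Args$. The only attacker of $b$ in the host is $g_b$.
\item \emph{Cells.} For each bank and each word in it there is a cell, with a value of its own. For each bit of the bank's address, the cell is attacked by the member of that bit's guess that is accepted when the bit disagrees with the word's index.
\item \emph{Rungs.} For each bank and each $j \in \{0,\dots,2^\omega-1\}$ there is a rung with value $u_j$, attacked by all cells of the bank.
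\item \emph{Logic.} A decoder for each bank, described below, and the verifier are built from arguments with the value $\mathit{bot}$. The verifier reads $X = \{a \in \Args: \lambda(a) = 1\}$ and $Y = \{b : \lambda(g_b) = 0\}$ from the labels. Each advice bit is an argument of value $\mathit{bot}$ attacked by its own switch. The verifier's output attacks a self-attacking argument $\bot$, also of value $\mathit{bot}$.
\end{itemize}

The audience $p$ for $M$ ranks $\mathit{top} \succ u_{2^\omega-1} \succ \dots \succ u_0 \succ \mathit{bot}$. It inserts the value of each cell whose word has content $j$ between $u_j$ and the next higher value of this chain. It places each switch above or below $\mathit{bot}$ so that the advice bits spell the advice for $M$.

Under $p$, every attack succeeds, except possibly those of cells on rungs and those of switches. Fix the guesses. A cell is accepted iff its bank addresses its word, and it defeats rung $j$ iff the content of that word is at least $j$. So the rejected rungs of a bank are exactly $0,\dots,j$ if the bank contains the addressed word and its content is $j$. If the bank does not contain the word, no rung is rejected. The decoder turns this pattern into the bank's answer with $O(\omega 2^\omega)$ gates.

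Let $G$ be as in Definition \ref{def:sim}, and consider the solutions of \eqref{eq:label} in $W_p \cup G$ with labels in $\{0,1\}$. The guesses and the labels of $\Args$ determine the labels of all other hidden arguments except $\bot$. The equation for $\bot$ can be met iff the verifier accepts. In a stable labelling, Lemma \ref{lem:verifier} therefore gives
\begin{equation}\label{eq:guess}
\lambda(g_b) = \max\{\lambda(a) : M(a,b) = 1\} \qquad (b \in \Args).
\end{equation}
Given \eqref{eq:guess}, the equations of the non-hidden arguments are those of $M \cup G$. So every stable labelling of $W_p \cup G$ restricts to one of $M \cup G$. Conversely, take a stable labelling of $M \cup G$, define $\lambda(g_b)$ by \eqref{eq:guess}, and set the other guesses to an accepted witness. This yields a stable labelling of $W_p \cup G$. Thus $p$ $\st$-simulates $M$.

There are at most $20\lceil n^2/\omega\rceil = O(n^2/\log n)$ cells. Rungs and decoders take $O(\beta\omega2^\omega) = \tilde O(n^{15/8})$ arguments. The rest takes $o(n^2/\log n)$, by Lemma \ref{lem:verifier}. \done

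\section{The Number of Values}\label{sec:values}

It remains to prove Theorem \ref{thm:values}. With $v$ values there are $v!$ audiences. A view from a fixed value is an ordered selection from the other $v-1$, so there are $\sum_{j=0}^{v-1}(v-1)!/j!$ views. These are the two numbers in the theorem.

\paragraph{Necessity.} Take $k$ distinct tied AFs on a common set of arguments. They exist for large $n$: fix a directed Hamiltonian cycle and add different sets of one-way chords. Let them be the contexts of a CDAF, with $R$ their union. By Proposition \ref{prop:unique}, a host needs $k$ different audiences. For $\gr$ and $\pr$, and hence for $\co$, Lemmas \ref{lem:onevalue} and \ref{lem:bottleneck} show that it needs $k$ different views from the value of $\Args$. So a host with at most $v$ values exists only if $k \le \nu_\sigma(v)$.

\paragraph{Sensors.} Let the values be $1,\dots,v$. A \emph{sensor at $\ell$} has, for all $i \ne j$ with $j \ne \ell$, a path $x_{ij} \to y_{ij} \to z_{ij}$ of hidden arguments with values $i$, $j$, $\ell$ and no other attackers. The label of $y_{ij}$ is $1$ if $j \succ i$, and $0$ otherwise. The label of $z_{ij}$ is $0$ if $j \succ i$ and $j \succ \ell$, and $1$ otherwise. The labels of the $z_{\ell j}$ tell which values lie above $\ell$, and the remaining labels tell their order. A circuit of value $\ell$ that reads the $z_{ij}$ can therefore compute any function of the view from $\ell$.

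\paragraph{Grounded, complete, and preferred semantics.} Assign to the contexts distinct views from value $1$. Take the relay host of Section \ref{sec:constructions} with main value $1$, and add a sensor at $1$. Replace each switch $s_{ab}$ by the output of a circuit of value $1$ that returns $1-\delta(c,(a,b))$ on the view assigned to $c$. By Lemma \ref{lem:relay}, any audience with that view simulates $AF_c$.

\paragraph{Stable semantics.} Assign distinct audiences to the contexts. In the relay host, give every argument the value $1$ and make each $s_{ab}$ one member of a guess. For every value $\ell$, add a sensor at $\ell$ and the following arguments of value $\ell$:
\begin{itemize}
\item for each $(a,b) \in R$, an argument $t^\ell_{ab}$ attacked only by $s_{ab}$;
\item a circuit that reads the sensor and the arguments $t^\ell_{ab}$;
\item a self-attacking argument, also attacked by the output of the circuit.
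\end{itemize}
If the view from $\ell$ has length $v-1$, then $\ell$ is the lowest value and the view determines the audience. If that audience is assigned to a context $c$, the circuit outputs $1$ iff every $t^\ell_{ab}$ has label $\delta(c,(a,b))$. In all other cases it outputs $1$.

Under the audience of $c$, only the circuit of the lowest value $\ell$ can output $0$. Every attack on that value succeeds, so $\lambda(t^\ell_{ab}) = 1-\lambda(s_{ab})$. The self-attacking arguments can thus all be labelled in $\{0,1\}$ iff $\lambda(s_{ab}) = 1-\delta(c,(a,b))$ for all $(a,b) \in R$. With these labels the relays satisfy \eqref{eq:relay} for $AF_c$. Hence, for every $G$, the stable labellings of $W_p \cup G$ restrict exactly to those of $AF_c \cup G$. \done

\section{Open Problems}\label{sec:open}

Theorem \ref{thm:hidden} is tight in $n$ and $k$, but its hard instances are dense. For a CDAF with $m$ attacks, Proposition \ref{prop:upper} gives $O(\min\{n\sqrt k,\, n+m\})$ hidden arguments, and we have not determined the worst case in all three parameters. Theorems \ref{thm:hidden} and \ref{thm:values} minimise arguments and values separately, which leaves their joint trade-off. The complexity of computing $h_\sigma(D)$ for a given CDAF is open. Theorem \ref{thm:universal} is an existence result with large constants, and our proof finds the audience by a search over all empty rectangles; we do not know whether polynomial time suffices. Finally, semi-stable and stage semantics also lack directionality, and it would be interesting to know on which side of the logarithmic gap they fall.

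\section{Conclusion}\label{sec:conclusion}

Once hidden arguments and rerouted attacks are allowed, values can account for any pattern of context-dependent defeat. For a uniformly random CDAF with at least two contexts, the account takes on the order of $n\sqrt k$ hidden arguments, up to a ceiling set by the semantics. Under grounded, complete, and preferred semantics, a tied debate sees only the values above its own, and only through one label per argument. The ceiling is then of order $n^2$, and $v \ge 2$ values are guaranteed to cover exactly $\lfloor \mathrm{e}\,(v-1)!\rfloor$ contexts. Under stable semantics the whole ordering can be consulted, which lowers the ceiling to order $n^2/\log n$ and raises the guarantee to $v!$.

\end{document}
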